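\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\risk}{\mathfrak{R}}

\title{Negative Weights and the Limits of Dynamic Instrumental Variables under One Sided Noncompliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how effect heterogeneity limits instrumental variable methods in $T$-period trials with binary encouragements and treatments, finite states, and One Sided Noncompliance. Under overlap and a full support condition, we characterize every linear estimand that cannot reverse the sign of the treatment effects. Its instrument must be the endpoint of a martingale in the encouragements that is nonnegative whenever the unit is encouraged. We then let outcomes be bounded by $B$ and let the effects of all response types lie within $\eps$ of their period averages. Without intermediate states, with take-up bounded away from one, and with $B$ large relative to the effects, the best tradeoff between absolute weight and variance determines the minimax error over all estimators, up to a constant. We solve the case of independent encouragements with probability $p$ and a known, stable take-up rate below one half. If $B\ge\eps T^{3/2}$ and $\log(B/\eps)\ll\log n\ll T$, the minimax error for the per-period Always-Treat effect from $n$ units is
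\[
\Big(\frac23+o(1)\Big)\,\eps\,\sqrt{\frac{p\,T}{(1-p)\log n}} .
\]
So in this regime every estimator amplifies heterogeneity by an unbounded factor. Finally, for stable take-up and $B\ge2\eps T$, we find the optimal rate for When-to-Treat LATEs over all designs that adapt to a unit's own history. It has a cube root regime, and one design attains it throughout.
\end{abstract}

\section{Introduction}

A sequential encouragement trial offers a treatment repeatedly and then records a long term outcome. A retailer may send a discount each week, or a health application may offer an exercise several times a day \citep{klasnja}. The offers are randomized, but each individual decides which ones to accept. Noncompliance is one sided when the treatment is available only through an offer.

With a single period, the Local Average Treatment Effect (LATE) theorem of \citet{ia} gives a strong guarantee. The estimator that one would use under constant effects still estimates a convex average when effects vary. It has the right sign if all effects have the same sign, and it is off by at most $\eps$ if all effects lie within $\eps$ of their mean. \citet{ss} developed LATEs for adaptive trials with many periods. They identified the effect of treating in one period only, and showed that the effect of treating in every period requires a restriction on how effects relate to later compliance. Their results leave open whether the static guarantee has a dynamic counterpart. Which estimands are protected against heterogeneity? How much error is unavoidable when effects and compliance are only approximately unrelated?

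A second period creates a new difficulty. Consider a customer who redeemed many early discounts. She may go on redeeming at the usual rate, but now only on occasions when the discount changes her spending very little. The early offers have then changed which later treatments she takes, without changing how many. A first stage regression does not show this, and the distortion accumulates over the remaining periods.

We first characterize the linear estimands that preserve signs (Theorem~\ref{thm:sign}). The result covers any horizon, finite time varying states, and any adaptive design with overlap, under a full support condition. These estimands are exactly the nonnegative combinations of effects of a last dose. With a given variance, they can put substantial weight on a period only if many units are never encouraged afterwards.

We then show that the resulting negative weights constrain all estimators, including nonlinear ones. Consider trials without intermediate states, with take-up bounded away from one and a sufficiently large outcome bound. For every such trial with overlap, the minimax error is within a constant of a convex program that trades absolute weight against variance (Theorem~\ref{thm:dual}).

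Our main result gives the exact price when encouragements are independent across periods and take-up is stable, known, and below one half (Theorem~\ref{thm:main}). Two Stage Least Squares (2SLS) multiplies heterogeneity by a factor of order $\sqrt T$. In the sample size regime of the abstract, the best possible factor is $\frac23\sqrt{pT/((1-p)\log n)}$, and we construct estimators that approach it. On the exponential scale, amplification disappears at $n=(1-p)^{-T}$, the size at which the sample first contains units who were never encouraged.

Finally, we optimize the design. Under stable take-up and bounded outcomes, we determine the minimax rate for learning all When-to-Treat LATEs over all designs that adapt to a unit's own history (Theorem~\ref{thm:design}). The design that attains it stops encouraging units at random times.

\section{Related Literature}

Nonnegative weights are a standard requirement for instrumental variable estimands. \citet{ai} establish them for treatments of variable intensity. \citet{bbmt} and \citet{bs} determine when 2SLS has them with covariates and with multiple treatments. Our sign preservation property is a sequential version of the weak causality of \citet{bbmt}. \citet{bh} show that design based specifications have convex ex ante weights, given first stage monotonicity. \citet{goff} characterizes the local effects that a selection model identifies without restrictions on outcomes. Measuring how much heterogeneity overturns a given estimand follows \citet{dcdh}. We minimize this sensitivity over all estimators.

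Our statistical arguments use several known ideas. The near optimality of linear estimators over convex classes is due to \citet{donoho} and \citet{jn}, and \citet{ak} apply it to approximate moment conditions. Theorem~\ref{thm:dual} follows this pattern. The additional step is to realize the dual solution by compliance behavior that obeys the exclusion restrictions. Our estimator contrasts slightly shifted encouragement probabilities, as in \citet{kennedy}, and truncates the likelihood ratios, as in \citet{ionides}. That relative entropy governs the required sample size is the principle of \citet{cd}.

\subsection{Related work on Dynamic Treatment Regimes with Noncompliance}

Our setting and estimands are those of \citet{ss}. The other close antecedent is \citet{robins}, who introduced structural nested mean models for trials with noncompliance. The decomposition into effects of a last dose (blips), and estimating functions built from centered assignments, come from that work. Lemma~\ref{lem:weights} and the sufficiency half of Theorem~\ref{thm:sign} are direct uses of those ideas. Our contributions are the converse and the minimax results.

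Other work obtains identification from exact restrictions. \citet{michael} restrict how confounders modify compliance, and \citet{wcg} use hidden Markov structure. \citet{blackwell} and \citet{picchetti} exclude effects of one encouragement on other treatments. \citet{ft} and \citet{afghty} study time varying exposure with a single baseline instrument, and \citet{han} derives population bounds for treatment regimes. We are not aware of earlier minimax results for sequential instruments under approximate homogeneity.

\section{Notation}

Periods are $t=1,\dots,T$. Subscripts such as $z_{\le t}$ and $z_{>t}$ select coordinates, and $\preceq$ is the entrywise order. We write $\0$ and $\1$ for the constant sequences and $e_t$ for the $t$-th unit vector. Also, $x^\pm=\max\{\pm x,0\}$ and $\|X\|_2=\E[X^2]^{1/2}$. Logarithms are natural. The sample consists of $n$ independent and identically distributed units, and $\E_n$ is the sample average. The \emph{minimax error} for a parameter $\theta$ over a class of Data Generating Processes (DGPs) is $\inf_{\hat\theta}\sup\E|\hat\theta-\theta|$, where the infimum is over all estimators.

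\section{Setting}

For each unit we observe an outcome $Y$ and the sequence
\[
O=(S_0,Z_1,D_1,S_1,\dots,S_{T-1},Z_T,D_T).
\]
Encouragements $Z_t$ and treatments $D_t$ are binary, and states $S_t$ take finitely many values. The history before period $t$ is $H_t=(S_{<t},Z_{<t},D_{<t})$. There are \emph{no intermediate states} if $S_1,\dots,S_{T-1}$ are constants.

\begin{assumption}[Consistency and Exclusion]\label{a:excl}
Each unit has potential treatments $D_t(z_{\le t})$, potential states $S_t(d_{\le t})$, and integrable potential outcomes $Y(d)$. We observe $D_t=D_t(Z_{\le t})$, $S_t=S_t(D_{\le t})$, and $Y=Y(D)$.
\end{assumption}

\noindent The \emph{response type} $R$ of a unit consists of $S_0$ and all its potential treatments and potential states. It may depend arbitrarily on the potential outcomes.

\begin{assumption}[Sequential Randomization]\label{a:rand}
$\Pr\{Z_t=1\mid H_t,R,Y(\cdot)\}=p_t(H_t)$ for known functions $p_t$.
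\end{assumption}

\begin{assumption}[One Sided Noncompliance]\label{a:one}
$D_t(z_{\le t})\le z_t$ for all $t$ and $z$.
\end{assumption}

\noindent We call $(p_t)$ the \emph{design}. It has \emph{overlap} if $0<p_t<1$ at all histories. Assumption~\ref{a:rand} is a joint version of the ignorability condition of \citet{ss}, and it holds by construction in a trial. The \emph{take-up rate} is $r_t(H_t)=\Pr\{D_t=1\mid H_t,Z_t=1\}$.

\subsection{Estimands}

\begin{definition}[Dynamic LATEs and Average Effects]
For $d\in\{0,1\}^T$ with $\Pr\{D(d)=d\}>0$, let $\tau_d=\E[Y(d)-Y(\0)\mid D(d)=d]$. The When-to-Treat LATEs are the $\tau_{e_t}$, and the Always-Treat LATE is $\tau_{\1}$. We also define
\[
\beta_t=\E[Y(e_t)-Y(\0)],\qquad \bar\beta=\frac1T\sum_t\beta_t .
\]
\end{definition}

\begin{definition}[Last Dose Effect]
$\Delta_t=Y(D_{<t},1,\0_{>t})-Y(D_{<t},0,\0_{>t})$.
\end{definition}

\noindent A \emph{linear estimand} is a quantity $\E[WY]$, where the \emph{instrument} $W$ is a function of $O$. The function may be chosen using the law of $O$. Wald ratios, 2SLS coefficients, and g-formula contrasts all have this form.

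\section{Identification of Sign Preserving Effects}

\begin{definition}[Sign Preservation]
Fix the law of $O$. An instrument $W$ is sign preserving if $\E[WY]\ge0$ in every DGP that satisfies the maintained assumptions, induces this law, and has $Y(d)$ almost surely nondecreasing in $d$.
\end{definition}

\noindent Let $\cW$ be the linear space of \emph{martingale instruments}, which are the variables $W=M_T$ with
\begin{equation}\label{eq:mart}
M_t=\sum_{j\le t}a_j(H_j)\,\{Z_j-p_j(H_j)\}
\end{equation}
for some functions $a_j$.

\begin{lemma}[Weights of a Martingale Instrument]\label{lem:weights}
Assume \ref{a:excl}, \ref{a:rand}. For every $W\in\cW$,
\[
\E[WY]=\sum_t\E[M_tD_t\Delta_t]\qquad\text{and}\qquad\E[WD_t]=\E[M_tD_t].
\]
\end{lemma}

\noindent Thus a dose taken in period $t$ receives the weight $M_t$. We define the \emph{absolute weight}
\[
\Lambda(W)=\sum_t\E\big[|M_t|D_t\big].
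\]
If the weights sum to one, then $\Lambda(W)$ is one plus twice the total negative weight.

An estimand can be expanded in treatment effects in many ways, so a negative weight in one expansion could be harmless. Our first result shows that in this expansion it never is. Call the law of $O$ \emph{regular} if it can be induced by a distribution that gives positive probability to every permitted response type. Without intermediate states, this holds whenever all take-up rates lie in $(0,1)$: draw the entries $D_t(z_{<t},1)$ one at a time at those rates.

\begin{theorem}[Characterization of Sign Preserving Estimands]\label{thm:sign}
Assume \ref{a:excl}, \ref{a:rand}, \ref{a:one}, overlap, and a regular law of $O$. An instrument $W$ is sign preserving if and only if $W\in\cW$ and
\begin{equation}\label{eq:pos}
M_t\ge0\quad\text{whenever }Z_t=1,\qquad t=1,\dots,T.
\end{equation}
The sign preserving estimands are exactly the sums $\sum_t\E[\lambda_t(H_t)D_t\Delta_t]$ with $\lambda_t\ge0$.
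\end{theorem}

A nonzero martingale that starts at zero must sometimes be negative. Condition~\eqref{eq:pos} pushes this negative mass onto units who are never encouraged again.

\begin{corollary}[Necessity of Holdouts]\label{cor:hold}
If $W\in\cW$ satisfies \eqref{eq:pos}, then $\E[WD_t]\le\|W\|_2\Pr\{Z_{>t}=\0_{>t}\}^{1/2}$ for all $t$.
\end{corollary}

\noindent For example, suppose that all encouragement probabilities are at least $p$. Then giving period $t$ a fixed weight requires $\E[W^2]$ of order at least $(1-p)^{-(T-t)}$.

\section{Tightness of Theorem~\ref{thm:sign}}

\citet{ss} show that a When-to-Treat LATE can fail to be identified under Sequential Monotonicity, which requires only that $D_t(z_{<t},0)\le D_t(z_{<t},1)$. The loss extends to every sign preserving linear estimand that involves a period before the last.

\begin{proposition}\label{prop:mono}
Assume \ref{a:excl}, \ref{a:rand}, Sequential Monotonicity, overlap, and a law of $O$ that is regular for this larger set of types. Then $W$ is sign preserving if and only if $W=a(H_T)\{Z_T-p_T(H_T)\}$ with $a\ge0$.
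\end{proposition}

\section{Minimax Estimation under Further Restrictions}

Corollary~\ref{cor:hold} suggests accepting some negative weights and relying on effects being similar across units. We formalize this as follows, with constants $\eps,B>0$.

\begin{assumption}[Approximate Homogeneity]\label{a:hom}
Almost surely, $|Y(d)|\le B$ for all $d$, and
\[
\big|\,\E[Y(d+e_t)-Y(d)\mid R]-\beta_t\,\big|\le\eps\qquad\text{for all $t$ and all $d$ with }d_t=0 .
\]
\end{assumption}

\noindent Compliance events are determined by $R$. Hence
\begin{equation}\label{eq:close}
|\tau_{e_t}-\beta_t|\le\eps,\qquad|\tau_{\1}/T-\bar\beta|\le\eps .
\end{equation}
Under Assumption~\ref{a:rand}, $Z$ is independent of $Y(\cdot)$ given $R$. So $|\E[\Delta_t\mid R,Z]-\beta_t|\le\eps$, and Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:bias}
\Big|\E[WY]-\sum_t\beta_t\E[WD_t]\Big|\le\eps\Lambda(W),\qquad W\in\cW .
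\end{equation}
The next result shows that optimizing this elementary bound is essentially the best one can do.

\begin{theorem}[Absolute Weight Determines the Minimax Error]\label{thm:dual}
Fix a law of $O$ with no intermediate states, overlap, and take-up rates in $(0,\bar r]$, where $\bar r<1$. Let $\omega\in\mathbb R^T$, $b>0$, and $B\ge2T^2(b+\eps)$. Let $\risk$ be the minimax error for $\sum_t\omega_t\beta_t$ over the DGPs that satisfy Assumptions~\ref{a:excl}--\ref{a:hom}, induce this law, and have $\max_t|\beta_t|\le b$. Then
\[
\frac{1-\bar r}{24}\,\Phi\le\risk\le\Phi,\qquad
\Phi=\inf_{W\in\cW}\Big\{\eps\Lambda(W)+b\sum_t\big|\E[WD_t]-\omega_t\big|+\frac{B\|W\|_2}{\sqrt n}\Big\}.
\]
\end{theorem}

\noindent The constant does not depend on the horizon, the sample size, the design, or the target.

\subsection{Always-Treat Effects under Independent Encouragements}

In the \emph{Bernoulli design}, $p_t\equiv p\in(0,1)$. We study it with a first stage that shows no dynamics at all.

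\begin{assumption}[Stable Take-Up]\label{a:stable}
$\Pr\{D_t(z_{\le t})=1\}=rz_t$ for all $t$ and $z$, where $r\in(0,1)$ is known.
\end{assumption}

\noindent Consider 2SLS of $Y$ on $D_1,\dots,D_T$ and an intercept, with instruments $Z_1,\dots,Z_T$. Its first stage is diagonal, so the average of its $T$ coefficients is $\E[W_{\rm 2SLS}Y]$, where
\[
W_{\rm 2SLS}=\frac{\sum_t(Z_t-p)}{Trp(1-p)} .
\]
Suppose for a moment that each $D_t(z_{\le t})$ depended on $z_t$ alone. Switching $Z_t$ would then change only $D_t$, so the $t$-th coefficient would be within $\eps$ of $\beta_t$. The amplification below is therefore caused by compliance that reacts to the past.

\begin{proposition}[Dynamic 2SLS]\label{prop:2sls}
Assume \ref{a:excl}, \ref{a:rand}, \ref{a:one}, \ref{a:stable} and the Bernoulli design. Then $W_{\rm 2SLS}$ satisfies \eqref{eq:pos} if and only if $pT\le1$. For fixed $p$ and $T\to\infty$,
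\[
\Lambda(W_{\rm 2SLS})=\Big(\frac23+o(1)\Big)\sqrt{\frac{2pT}{\pi(1-p)}} .
\]
If $r<1/2$, there is such a DGP with additive outcomes in which every dose changes every unit's outcome by $1-\eps$ or $1+\eps$, and $\E[W_{\rm 2SLS}Y]=1-\eps\Lambda(W_{\rm 2SLS})$.
\end{proposition}

\noindent Relative heterogeneity of order $T^{-1/2}$ is thus enough to give 2SLS the wrong sign. Our main result determines how much of this can be repaired.

\begin{theorem}[Exact Amplification of Heterogeneity]\label{thm:main}
Fix $p\in(0,1)$ and $r\in(0,1/2)$. Let $\risk$ be the minimax error for $\bar\beta$ in the Bernoulli design, over all DGPs that satisfy Assumptions~\ref{a:excl}--\ref{a:stable}. Let $T\to\infty$, with $n,\eps,B$ varying so that $B\ge\eps T^{3/2}$ and $\log(B/\eps)=o(\log n)$.
\begin{enumerate}
\item[(a)] If $\log n=o(T)$, then
\[
\risk=\Big(\frac23+o(1)\Big)\,\eps\,\sqrt{\frac{p\,T}{(1-p)\log n}} .
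\]
The same holds for $\tau_{\1}/T$, over the DGPs in which it is defined.
\item[(b)] Suppose that $(\log n)/T\to c\in(0,\infty)$. If $c>\log\frac1{1-p}$, then $\risk/\eps\to1$. If $c<\log\frac1{1-p}$, then $\liminf\risk/\eps>1$.
\end{enumerate}
For $r\in[1/2,1)$, the upper bound in (a) still holds, and the lower bound holds after multiplication by $(1-r)/3$.
\end{theorem}

The conditions make $n$ superpolynomial in $T$, so ordinary sampling noise is negligible. The error arises because the sample contains no units whose encouragement rates differ much from $p$. Over the last $L$ periods, $n$ units can reveal the effect of shifting the rate by about $\sqrt{(\log n)/L}$. This changes the number of doses by about $\sqrt{L\log n}$, while selection among doses can change the outcome by about $\eps L$. Our estimator combines such contrasts over all window lengths $L$. Within a window, it shifts the $s$-th period from the end in proportion to $\sqrt s$.

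The lower bound uses noisy outcomes and compliance that remembers past offers. The next finite sample result shows that the same scaling appears without either feature.

\begin{proposition}[The Sign Can Require Exponentially Many Units]\label{prop:flip}
Consider the Bernoulli design with $T$ even. Let $r\le1/2$, let $m\ge1$ be an integer, and put $\eps=1/(m+1)$. There are two DGPs that satisfy Assumptions \ref{a:excl}, \ref{a:rand}, \ref{a:one}, \ref{a:stable} and have the following properties.
\begin{enumerate}
\item Outcomes are additive in the doses, and each unit's effect in period $t$ is within $\eps$ of $\beta_t$. Compliance depends on the history only through past treatments.
\item In the first DGP no dose harms anyone and $\bar\beta=1$. In the second no dose helps anyone and $\bar\beta=-1$.
\item The two laws of the sample are within $3n\exp\{-prT/(96m^2)\}$ in total variation.
\end{enumerate}
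\end{proposition}

\section{Optimal Design for When-to-Treat LATEs}

For $\bar\beta$, a change of design removes the amplification. Under Assumption~\ref{a:stable}, comparing a Bernoulli arm with an arm that is never encouraged weights all periods equally and has $\Lambda=1$. Learning the effect of each period is harder, because an encouragement is most informative when few doses follow it. We now allow any design $(p_t)$, with or without overlap. It may also use a finite random label, drawn independently of the unit and recorded in $S_0$.

\begin{theorem}[Minimax Rate over All Designs]\label{thm:design}
Let $r\in(0,1)$ and $B\ge2\eps T$. Define
\[
\risk^*=\inf_{\text{\rm design}}\ \inf_{\hat\tau}\ \sup\ \max_t\E|\hat\tau_t-\tau_{e_t}|,
\]
where the supremum is over DGPs that satisfy Assumptions~\ref{a:excl}--\ref{a:stable}. Then
\[
\frac{1-r}{24}\,\frac{B\psi}{\sqrt n}\le\risk^*\le\frac8r\,\frac{B\psi}{\sqrt n},\qquad
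\psi=\min\Big\{\sqrt T,\ \max\Big\{1,\Big(\frac{\eps T\sqrt n}{B}\Big)^{1/3}\Big\}\Big\}.
\]
The following design attains the upper bound for all $n,\eps,B$. With probability $1/4$, never encourage. With probability $1/4$, encourage once, in a uniformly random period. Otherwise draw $J$ uniformly from $\{1,\dots,2T\}$, encourage by fair coin flips in periods $t\le J$, and never encourage afterwards.
\end{theorem}

\noindent The homogeneous rate $B/\sqrt n$ survives only while $\eps$ is at most of order $B/(T\sqrt n)$, which is $T$ times smaller than that rate itself. Beyond this point the error is of order $(\eps B^2T/n)^{1/3}$, until it reaches the rate $B\sqrt{T/n}$ of running a separate trial for each period.

\begin{thebibliography}{99}\small
\bibitem[Angrist et~al.(2025)]{afghty} J.~Angrist, B.~Ferman, C.~Gao, P.~Hull, O.~Tecchio, and R.~Yeh. Instrumental variables with time-varying exposure: Dynamic effects of revascularization on quality of life. arXiv:2501.01623, 2025.
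\bibitem[Angrist and Imbens(1995)]{ai} J.~Angrist and G.~Imbens. Two-stage least squares estimation of average causal effects in models with variable treatment intensity. \emph{JASA}, 90, 1995.
\bibitem[Armstrong and Koles\'ar(2021)]{ak} T.~Armstrong and M.~Koles\'ar. Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics}, 12, 2021.
\bibitem[Bhuller and Sigstad(2024)]{bs} M.~Bhuller and H.~Sigstad. 2SLS with multiple treatments. \emph{Journal of Econometrics}, 242, 2024.
\bibitem[Blackwell(2017)]{blackwell} M.~Blackwell. Instrumental variable methods for conditional effects and causal interaction in voter mobilization experiments. \emph{JASA}, 112, 2017.
\bibitem[Blandhol et~al.(2022)]{bbmt} C.~Blandhol, J.~Bonney, M.~Mogstad, and A.~Torgovitsky. When is TSLS actually LATE? NBER Working Paper 29709, 2022.
\bibitem[Borusyak and Hull(2024)]{bh} K.~Borusyak and P.~Hull. Negative weights are no concern in design-based specifications. \emph{AEA Papers and Proceedings}, 114, 2024.
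\bibitem[Chatterjee and Diaconis(2018)]{cd} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28, 2018.
\bibitem[de Chaisemartin and D'Haultf{\oe}uille(2020)]{dcdh} C.~de Chaisemartin and X.~D'Haultf{\oe}uille. Two-way fixed effects estimators with heterogeneous treatment effects. \emph{American Economic Review}, 110, 2020.
\bibitem[Donoho(1994)]{donoho} D.~Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 1994.
\bibitem[Ferman and Tecchio(2023)]{ft} B.~Ferman and O.~Tecchio. Identifying dynamic LATEs with a static instrument. Preprint, 2023.
\bibitem[Goff(2024)]{goff} L.~Goff. When does IV identification not restrict outcomes? arXiv:2406.02835, 2024.
\bibitem[Han(2024)]{han} S.~Han. Optimal dynamic treatment regimes and partial welfare ordering. \emph{JASA}, 119, 2024.
\bibitem[Imbens and Angrist(1994)]{ia} G.~Imbens and J.~Angrist. Identification and estimation of local average treatment effects. \emph{Econometrica}, 62, 1994.
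\bibitem[Ionides(2008)]{ionides} E.~Ionides. Truncated importance sampling. \emph{Journal of Computational and Graphical Statistics}, 17, 2008.
\bibitem[Juditsky and Nemirovski(2009)]{jn} A.~Juditsky and A.~Nemirovski. Nonparametric estimation by convex programming. \emph{Annals of Statistics}, 37, 2009.
\bibitem[Kennedy(2019)]{kennedy} E.~Kennedy. Nonparametric causal effects based on incremental propensity score interventions. \emph{JASA}, 114, 2019.
\bibitem[Klasnja et~al.(2015)]{klasnja} P.~Klasnja et al. Microrandomized trials: An experimental design for developing just-in-time adaptive interventions. \emph{Health Psychology}, 34, 2015.
\bibitem[McShane(1934)]{mcshane} E.~McShane. Extension of range of functions. \emph{Bulletin of the AMS}, 40, 1934.
\bibitem[Michael et~al.(2024)]{michael} H.~Michael, Y.~Cui, S.~Lorch, and E.~Tchetgen Tchetgen. Instrumental variable estimation of marginal structural mean models for time-varying treatment. \emph{JASA}, 119, 2024.
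\bibitem[Picchetti(2026)]{picchetti} P.~Picchetti. Finite population inference for factorial designs and panel experiments with imperfect compliance. arXiv:2601.16749, 2026.
\bibitem[Robins(1994)]{robins} J.~Robins. Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Communications in Statistics: Theory and Methods}, 23, 1994.
\bibitem[Sion(1958)]{sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.
\bibitem[Sojitra and Syrgkanis(2024)]{ss} R.~Sojitra and V.~Syrgkanis. Dynamic local average treatment effects. arXiv:2405.01463, 2024.
\bibitem[Wang et~al.(2026)]{wcg} R.~Wang, K.~C.~G. Chan, and F.~Gao. Principal treatment effects with time-varying nonadherence: Instrumented hidden Markov models for survival outcomes. arXiv:2612.00904, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:weights}}

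Let $\cF_t$ be generated by $R$, $Y(\cdot)$, and $Z_{\le t}$. By Assumption~\ref{a:rand}, $M_t$ is a bounded $(\cF_t)$-martingale with $M_0=0$. Telescoping gives $Y=Y(\0)+\sum_tD_t\Delta_t$. Here $Y(\0)$ is $\cF_0$-measurable, while $D_t$ and $\Delta_t$ are $\cF_t$-measurable. Both identities follow from $\E[W\mid\cF_t]=M_t$. \qed

\subsection{Proof of Theorem~\ref{thm:sign}}

Sufficiency follows from Lemma~\ref{lem:weights}, since $D_t=1$ implies $Z_t=1$. On $\{Z_t=1\}$, $M_t$ is a function $\lambda_t(H_t)$. Any functions $\lambda_t$ can be obtained, by setting $a_t=(\lambda_t-M_{t-1})/(1-p_t)$ recursively. So it remains to prove necessity.

Let $W$ be sign preserving, and fix a full support law of $R$ that induces the law of $O$. Say that a type \emph{reaches} a history $h$ if it produces $h$ when given the encouragements in $h$. Every history consistent with Assumption~\ref{a:one} is reached by some type.

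\paragraph{Step 1: $W\in\cW$.} The outcomes $Y(d)=\pm\I\{R=\rho\}$ are nondecreasing in $d$, so $\E[W\mid R=\rho]=0$ for every type $\rho$. We claim that any function $u(H_t,Z_t,D_t,S_t)$ with $\E[u\mid R]=0$ does not depend on $(D_t,S_t)$. For $t=T$, we take $S_T$ to be a constant.

Given the claim, we can write $u=u'(H_t)+a_t(H_t)\{Z_t-p_t(H_t)\}$, and then $\E[u'\mid R]=0$. We start from $u=W$ and work backwards. The last remainder is a function of $S_0$, which is part of $R$, so it vanishes. This gives \eqref{eq:mart}.

To prove the claim, let $\pi(h)>0$ be the product of the design probabilities of the encouragements in $h$. For every type $\rho$,
\begin{equation}\label{eq:sum}
0=\sum_{h\text{ reached by }\rho}\pi(h)\Big[p_t(h)\,u\big(h,1,x,S_t(d,x)\big)+\{1-p_t(h)\}\,u\big(h,0,0,S_t(d,0)\big)\Big].
\end{equation}
Here $h$ ranges over values of $H_t$, $z$ and $d$ are its encouragements and treatments, and $x=D_t(z,1)$. The period $t$ entries of $\rho$ can be changed freely without changing which histories it reaches. Flipping the single entry $D_t(z,1)$ shows that $u(h,1,0,s)=u(h,1,1,s')$ for all $s,s'$. This proves the claim on $\{Z_t=1\}$.

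Next fix a treatment path $d$, a state path $s_{<t}$, and two values $s,s'$ of $S_t$. For histories with these paths, put
\[
v(h)=\pi(h)\{1-p_t(h)\}\{u(h,0,0,s)-u(h,0,0,s')\}.
\]
Take any type whose states along $d$ are $s_{<t}$. Changing $S_t(d,0)$ from $s$ to $s'$ in \eqref{eq:sum} shows that $v$ sums to zero over those of these histories that the type reaches.

Suppose that $v\not\equiv0$. Among the histories with $v(h)\ne0$, choose one whose encouragement path $z$ is minimal for $\preceq$. Let the type accept every encouragement before period $t$, except that $D_j(z_{\le j})=0$ when $z_j=1$ and $d_j=0$. This type reaches $h$. If it produces $d$ under some $z'$, then $z'\preceq z$. Indeed, when $z'_j=1$, either $d_j=1$ or the type declines in period $j$, and both cases force $z_j=1$. By minimality the sum equals $v(h)\neq0$, a contradiction. This proves the claim.

\paragraph{Step 2: positivity.} Fix a value $h$ of $H_t$, with encouragements $z$ and treatments $d$. Choose a type $\rho$ that reaches $h$ and accepts in period $t$ only after the encouragement path $z$. Let
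\[
Y(d')=\I\{R=\rho\}\,\I\{d'_t=1\},
\]
which is nondecreasing in $d'$. The observed outcome is the indicator of $\{R=\rho,\ Z_{\le t}=(z,1)\}$. This event belongs to $\cF_t$ and has positive probability. So $\E[WY]$ is a positive multiple of the value of $M_t$ at $(H_t,Z_t)=(h,1)$, and that value must be nonnegative. \qed

\subsection{Proof of Corollary~\ref{cor:hold}}

Since $\E M_t=0$, we have $\E[M_tD_t]\le\E M_t^+=\E M_t^-$. By Jensen's inequality and \eqref{eq:pos},
\[
M_{j-1}^-\le\E[M_j^-\mid\cF_{j-1}]=\E[M_j^-(1-Z_j)\mid\cF_{j-1}].
\]
Iterating over $j>t$ gives $\E M_t^-\le\E[W^-\I\{Z_{>t}=\0_{>t}\}]$. Now apply the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Proposition~\ref{prop:mono}}

For an instrument of the stated form, $\E[WY\mid\cF_{T-1}]$ equals $a\,p_T(1-p_T)$ times the change in outcome caused by switching $Z_T$ on. This is nonnegative under Sequential Monotonicity when $Y(d)$ is nondecreasing.

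Conversely, let $W$ be sign preserving. In the analogue of \eqref{eq:sum}, we can flip $D_t(z,1)$ while $D_t(z,0)=0$, and flip $D_t(z,0)$ while $D_t(z,1)=1$. These two flips prove the claim of Step 1, so $W\in\cW$.

Fix a value $h$ of $H_T$, with encouragements $z$. Take a type $\rho$ that reaches $h$ and is untreated in period $T$ after every encouragement path other than $z$. Let $Y(d)=\I\{R=\rho\}d_T$. Choosing $D_T(z,0)=D_T(z,1)=1$ gives $M_{T-1}\ge0$ at $h$. Since $h$ is arbitrary and $\E M_{T-1}=0$, we get $M_{T-1}=0$. Choosing $D_T(z,z_T)=z_T$ instead gives $a_T(h)\ge0$. \qed

\subsection{Two Lemmas for the Lower Bounds}

In the first lemma, $\sigma_t$ represents selection on the effect of a dose, and $g_t$ represents confounding by the untreated outcome.

\begin{lemma}[Realizing a Regression Function]\label{lem:real}
Fix a design, a law of $S_0$, and functions $r_t(H_t)\in(0,\bar r]$, with no intermediate states. Let $\alpha,\kappa\in(0,1]$ satisfy $\bar r(1+\alpha)(1+\kappa)\le1$. Let $\delta\in\mathbb R^T$, and let $f_0(S_0)$, $\sigma_t(H_t)$, $g_t(H_t)$ be functions with $|\sigma_t|\le\alpha\eps$ and
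\begin{equation}\label{eq:size}
\|f_0\|_\infty+\sum_t\big(|\delta_t|+\eps+\|g_t\|_\infty/\kappa\big)\le B .
\end{equation}
Then some DGP satisfies Assumptions~\ref{a:excl}--\ref{a:hom}, has take-up rates $r_t$, effects $\beta_t=\delta_t$, outcomes in $\{-B,B\}$, and
\[
\E[Y\mid O]=f_0+\sum_t(\delta_t+\sigma_t)D_t+\sum_tg_t\,(D_t-r_tZ_t).
\]
If $r_t\equiv r$ for all $t$, it satisfies Assumption~\ref{a:stable} and $\Pr\{D(\1)=\1\}=r^T$. If $\sigma_t\equiv0$ for some $t$, then $\tau_{e_t}=\delta_t$.
\end{lemma}

\noindent We can always take $\alpha=\kappa=(1-\bar r)/3$. If $\bar r<1/2$, we can take $\alpha=1$ and $\kappa=\min\{1,1/(2\bar r)-1\}$.

\begin{proof}
Put $G_t=\|g_t\|_\infty/\kappa$, and read $0/0$ as $0$. Draw fair signs $\xi_t,\zeta_t$ and uniform variables $V_t,V$ on $[0,1]$, independently of each other and of $S_0$. A unit encouraged at history $h$ accepts if
\[
V_t\le r_t(h)\Big(1+\frac{\sigma_t(h)}{\eps}\,\xi_t\Big)\Big(1+\frac{\{1-r_t(h)\}g_t(h)}{G_t}\,\zeta_t\Big).
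\]
The right side lies in $[0,1]$. This rule defines all potential treatments recursively. Let
\begin{equation}\label{eq:mu}
\mu(d)=f_0(S_0)+\sum_tG_t\zeta_t+\sum_t(\delta_t+\eps\xi_t)d_t ,
\end{equation}
so that $|\mu(d)|\le B$ by \eqref{eq:size}. Set $Y(d)=B$ if $V\le\{1+\mu(d)/B\}/2$, and $Y(d)=-B$ otherwise. Then
\[
\E[Y(d+e_t)-Y(d)\mid R]=\delta_t+\eps\,\E[\xi_t\mid R].
\]
This gives $\beta_t=\delta_t$ and Assumption~\ref{a:hom}. If $\sigma_t\equiv0$, then $\xi_t$ is independent of $R$, so $\tau_{e_t}=\delta_t$.

The variables $(\xi_t,\zeta_t,V_t)$ are independent of $(H_t,Z_t)$, both under the design and under any fixed encouragement path. Conditionally on $H_t$ and $Z_t=1$,
\[
\E D_t=r_t,\qquad\E[\eps\xi_tD_t]=r_t\sigma_t,\qquad\E[G_t\zeta_tD_t]=r_t(1-r_t)g_t .
\]
The first equality gives the claims about take-up. In the joint probability of $O$ and the signs, $(\xi_t,\zeta_t)$ appears only in the factor for $D_t$. So its law given $O$ equals its law given $(H_t,Z_t,D_t)$. Therefore
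\[
D_t\,\E[\eps\xi_t\mid O]=\sigma_tD_t,\qquad\E[G_t\zeta_t\mid O]=g_t(D_t-r_tZ_t).
\]
Substituting into $\E[Y\mid O]=\E[\mu(D)\mid O]$ completes the proof.
\end{proof}

\begin{lemma}[Two Point Bound]\label{lem:two}
Suppose that two DGPs have the same law of $O$, outcomes in $\{-B,B\}$, regression functions $\E[Y\mid O]=\pm f$, and parameter values $\pm\theta$. Then every estimator has worst case error at least $|\theta|(1-n\Pr\{f\ne0\})$. If $n\E f^2\le B^2/5$, its worst case error is also at least $|\theta|/2$.
\end{lemma}

\begin{proof}
This is Le Cam's argument. Since $|\hat\theta-\theta|+|\hat\theta+\theta|\ge2|\theta|$, the worst case error is at least $|\theta|(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the laws of the two samples. The two laws of a unit agree on $\{f=0\}$, so $\mathrm{TV}\le n\Pr\{f\ne0\}$. Each sample law has $\chi^2$ divergence $(1+\E f^2/B^2)^n-1$ from the law with regression function zero. Total variation is at most half the square root of this divergence. Under the second condition, the triangle inequality gives $\mathrm{TV}\le(e^{1/5}-1)^{1/2}<1/2$.
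\end{proof}

\subsection{Proof of Theorem~\ref{thm:dual}}

For the upper bound, use the estimator $\E_n[WY]$. Its standard deviation is at most $B\|W\|_2/\sqrt n$, and \eqref{eq:bias} bounds its bias by the other two terms in $\Phi$.

For the lower bound, let $\mathcal K$ be the compact convex set of triples $(\delta,\sigma,u)$ with $|\delta_t|\le b$, $|\sigma_t(\cdot)|\le\eps$, $u\in\cW$, and $\|u\|_2\le B/\sqrt n$. Write $F=\sum_t\{\delta_t+\sigma_t(H_t)\}D_t$. We have $\E[W\sigma_tD_t]=\E[M_t\sigma_tD_t]$, and $M_t$ is a function of $H_t$ on $\{D_t=1\}$. Hence
\[
\Phi=\inf_{W\in\cW}\ \max_{\mathcal K}\ \big\{\omega\cdot\delta+\E[W(u-F)]\big\}.
\]
The objective is continuous and affine in each argument, both domains are convex, and one is compact. So the minimax theorem \citep{sion} lets us exchange the order. The infimum over $W$ is $-\infty$ unless $u$ is the orthogonal projection of $F$ onto $\cW$. Thus some triple in $\mathcal K$ has $\omega\cdot\delta=\Phi$, with $u$ equal to this projection.

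Reveal the coordinates of $O$ one at a time, and expand $F$ in the resulting martingale differences:
\[
F=f_0(S_0)+\sum_ta_t(H_t)(Z_t-p_t)+\sum_tg_t(H_t)(D_t-r_tZ_t).
\]
Here $f_0=\E[F\mid S_0]$, and $g_t$ is a difference of two conditional expectations of $F$. Therefore $|f_0|\le T(b+\eps)$ and $|g_t|\le2T(b+\eps)$. The first and third terms are orthogonal to $\cW$, so the middle term is $u$.

Take $\alpha=\kappa=(1-\bar r)/3$ and $\lambda=\kappa/4\le1/12$. Apply Lemma~\ref{lem:real} with $(\delta,\sigma,f_0,g)$ replaced by $\pm\lambda(\delta,\sigma,-f_0,-g)$. The left side of \eqref{eq:size} is at most $(\frac1{12}+1+\frac12)T^2(b+\eps)\le B$. The two DGPs induce the given law of $O$. Their regression functions are $\pm\lambda u$ and their parameters are $\pm\lambda\Phi$. Since $n\E(\lambda u)^2\le B^2/144$, Lemma~\ref{lem:two} gives $\risk\ge\lambda\Phi/2=(1-\bar r)\Phi/24$. \qed

\subsection{Proof of Proposition~\ref{prop:2sls}}

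On $\{Z_t=1\}$, we have $Trp(1-p)M_t=1-p+\sum_{j<t}(Z_j-p)$. The smallest value of the right side is $1-tp$, which proves the first claim. Since $\E[D_t\mid Z]=rZ_t$,
\[
\Lambda(W_{\rm 2SLS})=\frac1{T(1-p)}\sum_t\E\Big|1-p+\sum_{j<t}(Z_j-p)\Big| .
\]
By the central limit theorem and uniform integrability, the $t$-th expectation is asymptotic to $\sqrt{2tp(1-p)/\pi}$. Summing gives the second claim.

For the third, use the compliance rule of Lemma~\ref{lem:real} with $\alpha=1$, $\delta_t=1$, and $f_0=g_t=0$. Let $\sigma_t$ be $-\eps$ times the sign that $M_t$ takes when $Z_t=1$. Take $Y(d)=\mu(d)$ from \eqref{eq:mu}. Then $\E[WY]=\sum_t\E[M_t(1+\sigma_t)D_t]=1-\eps\Lambda(W)$ for $W=W_{\rm 2SLS}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The hypotheses give $T\le B/\eps=n^{o(1)}$. In part (a), superscripts count periods from the end, so that $z^{(s)}=z_{T+1-s}$. Put $L_0=\sqrt{T\log n}$, so that $\log n=o(L_0)$ and $L_0=o(T)$. We fix $\eta\in(0,1)$ and let $\eta\to0$ after $T\to\infty$.

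\subsubsection{Upper Bound in Part (a)}

Let $K=\frac{1-\eta}{1+2\eta}\log n$ and $v=\sqrt{2p(1-p)K}$. For $1\le s\le L\le T$, define
\[
v_L=v\min\{1,\sqrt{L/L_0}\},\qquad\nu_L=\sqrt{L(L+1)/2},\qquad u_{L,s}=v_L\sqrt s/\nu_L .
\]
Then $\sum_{s\le L}u_{L,s}^2=v_L^2\le v^2$, and $u_{L,s}^2\le2v^2/L_0\to0$ uniformly. Consider the law that draws encouragements independently, with probability $p\pm u_{L,s}$ for $Z^{(s)}$ when $s\le L$, and with probability $p$ otherwise. Let $Q_L^\pm(Z)$ be its likelihood ratio with respect to the design.

Put $\gamma_L=L^{-1/2}-(L+1)^{-1/2}$ for $L<T$, and $\gamma_T=T^{-1/2}$. Define
\[
W=\sum_{L=1}^Tc_L(Q_L^+-Q_L^-),\qquad c_L=\frac{\gamma_L\nu_L}{2rTv_L}.
\]
This is a mean zero function of $Z$. Hence $W\in\cW$, with $M_t=\E[W\mid Z_{\le t}]$. It weights all periods equally, because
\[
\E[WD^{(s)}]=r\sum_{L\ge s}2c_Lu_{L,s}=\frac{\sqrt s}T\sum_{L\ge s}\gamma_L=\frac1T .
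\]

The martingale of $Q_L^+-Q_L^-$ vanishes before the last $L$ periods. Within them, its absolute value is at most $\E[Q_L^++Q_L^-\mid Z_{\le t}]$. So each of these periods contributes at most $r(p+u_{L,s})+r(p-u_{L,s})=2rp$ to the absolute weight. Thus
\[
\Lambda(W)\le2rp\sum_Lc_LL=\frac pT\sum_L\frac{\gamma_L\nu_LL}{v_L}.
\]
For $L<T$, we have $\gamma_L\nu_LL=\sqrt{L/8}+O(L^{-1/2})$. For $L=T$, this product is asymptotic to $T^{3/2}/\sqrt2$. So the products sum to $(2\sqrt2/3+o(1))T^{3/2}$. Using $v_L$ in place of $v$ for $L<L_0$ adds only $O(L_0^{3/2}/v)$ to the last sum in the display. Therefore
\begin{equation}\label{eq:lam}
\Lambda(W)\le\Big(\frac23+o(1)\Big)\sqrt{\frac{pT}{(1-p)K}},\qquad\sum_Lc_L=O(\sqrt T).
\end{equation}
By \eqref{eq:bias}, $|\E[WY]-\bar\beta|\le\eps\Lambda(W)$.

Now let $C=n^{1-\eta}=e^{(1+2\eta)K}$. Obtain $\widetilde W$ from $W$ by replacing each $Q=Q_L^\pm$ with $\min\{Q,C\}$. Our estimator is $\E_n[\widetilde WY]$. As $u\to0$,
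\[
p\Big(1+\frac up\Big)^{1+\eta}+(1-p)\Big(1-\frac u{1-p}\Big)^{1+\eta}=1+\frac{\eta(1+\eta)u^2}{2p(1-p)}+O(|u|^3).
\]
By independence, $\E Q^{1+\eta}\le\exp\{\eta(1+\eta)K+o(K)\}$ uniformly in $L$. It follows that
\[
\E(Q-C)^+\le C^{-\eta}\,\E Q^{1+\eta}\le e^{-\eta^2K+o(K)},\qquad\E\min\{Q,C\}^2\le C .
\]
The truncation bias and the standard deviation together are therefore at most
\[
2B\Big(\sum_Lc_L\Big)\big(e^{-\eta^2K+o(K)}+n^{-\eta/2}\big)=o(\eps),
\]
because $B\sqrt T/\eps=n^{o(1)}$. Combining this with \eqref{eq:lam} and letting $\eta\to0$ proves the upper bound for every $r\in(0,1)$.

\subsubsection{A Reduction for the Lower Bounds}

Let $r<1/2$, and take $\alpha=1$ with the corresponding $\kappa$. Suppose that we have $\delta\in\mathbb R^T$, functions $\sigma_t(z_{<t})\in[-\eps,\eps]$, a constant $k$, and a nonempty set $\cG\subseteq\{0,1\}^T$ such that
\begin{equation}\label{eq:flat}
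\sum_t\{\delta_t+\sigma_t(z_{<t})\}z_t=k\quad\text{for all }z\in\cG,\qquad\sum_t(|\delta_t|+\eps)=o(B).
\end{equation}
Apply Lemma~\ref{lem:real} with $r_t\equiv r$, $g_t=-(\delta_t+\sigma_t)$, and $f_0=-rk$, and again with all signs reversed. Since $|k|\le\sum_t(|\delta_t|+\eps)$, condition \eqref{eq:size} holds for large $T$. The regression functions are $\pm r\{\sum_t(\delta_t+\sigma_t)Z_t-k\}$, and they vanish on $\cG$. Lemma~\ref{lem:two} yields
\begin{equation}\label{eq:low}
\risk\ge\big(1-n\Pr\{Z\notin\cG\}\big)\,\Big|\frac1T\sum_t\delta_t\Big| .
\end{equation}
For $r\ge1/2$, take $\alpha=\kappa=(1-r)/3$ and multiply $(\delta,\sigma,k)$ by $\alpha$. This multiplies the bound by $\alpha$.

\subsubsection{Lower Bound in Part (a)}

Let
\[
\lambda^2=\frac{(1-\eta)^3p}{2(1-p)\log n},\qquad\delta^{(s)}=\eps\lambda\sqrt{2s-1}\ \I\{s\ge L_0\}.
\]
Then $\sum_{s\le L}(\delta^{(s)})^2\le\eps^2\lambda^2L^2$, and
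\begin{equation}\label{eq:mean}
\frac1T\sum_t\delta_t=\Big(\frac23+o(1)\Big)(1-\eta)^{3/2}\eps\sqrt{\frac{pT}{(1-p)\log n}} .
\end{equation}
In particular, $\sum_t(|\delta_t|+\eps)=o(\eps T^{3/2})=o(B)$. Define
\[
X_L(z)=\sum_{s\le L}\delta^{(s)}(z^{(s)}-p),\qquad N_L(z)=\sum_{s\le L}z^{(s)},
\]
and let $\cG$ be the set of $z$ with $|X_L(z)|\le\eps N_L(z)$ for all $L$.

\paragraph{The sample lies in $\cG$.} For $L<L_0$, we have $X_L=0$. For $L\ge L_0$, Hoeffding's inequality gives
\[
\Pr\{N_L<(1-\eta)pL\}\le e^{-2\eta^2p^2L_0}\le n^{-2}
\]
for large $T$. The sum $X_L$ has variance at most $p(1-p)\eps^2\lambda^2L^2$, and its summands are bounded by $\eps\lambda\sqrt{2L}$. Since $\lambda^2L_0\to\infty$, Bernstein's inequality gives, uniformly in $L\ge L_0$,
\[
\Pr\{|X_L|>(1-\eta)\eps pL\}\le2\exp\Big\{-\frac{(1-\eta)^2p\,(1-o(1))}{2(1-p)\lambda^2}\Big\}=n^{-1/(1-\eta)+o(1)} .
\]
A union bound over the $T=n^{o(1)}$ values of $L$ shows that $n\Pr\{Z\notin\cG\}\to0$.

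\paragraph{Selection can cancel $\delta$ on $\cG$.} Consider the binary tree whose nodes are the prefixes $z_{\le t}$. Give the edge from $z_{<t}$ to $z_{\le t}$ the length $\eps z_t$, and let $\ell$ be the resulting path distance. Put $F(z)=\sum_t\delta_tz_t$. If $z,z'\in\cG$ first differ in the $L$-th period from the end, then
\[
|F(z)-F(z')|=|X_L(z)-X_L(z')|\le\eps N_L(z)+\eps N_L(z')=\ell(z,z').
\]
Following \citet{mcshane}, define $\varphi(x)=\min_{z\in\cG}\{F(z)+\ell(x,z)\}$ at every node $x$. By the triangle inequality, $\varphi$ is $1$-Lipschitz for $\ell$. By the last display, $\varphi=F$ on $\cG$.

Set $\sigma_t(z_{<t})=\varphi(z_{<t})-\varphi(z_{<t},1)$. The Lipschitz property gives $|\sigma_t|\le\eps$ and $\varphi(z_{<t},0)=\varphi(z_{<t})$. Telescoping gives $\sum_t\sigma_tz_t=\varphi(\emptyset)-\varphi(z)$. So \eqref{eq:flat} holds with $k=\varphi(\emptyset)$. The lower bound follows from \eqref{eq:low} and \eqref{eq:mean} on letting $\eta\to0$.

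The LATE $\tau_{\1}$ is defined in both DGPs that we constructed. By \eqref{eq:close}, replacing $\bar\beta$ with $\tau_{\1}/T$ changes each bound by at most $\eps$, which is of lower order.

\subsubsection{Proof of Part (b)}

Taking $\delta_t=\eps$, $\sigma_t=-\eps$, and $\cG=\{0,1\}^T$ in \eqref{eq:low} gives $\risk\ge\eps$ for large $T$.

Suppose that $c>\log\frac1{1-p}$. Use the instrument
\[
W=\frac1{prT}\Big(1-\frac{\I\{Z=\0\}}{(1-p)^T}\Big).
\]
It has $M_t=1/(prT)$ on $\{Z_t=1\}$. Hence $\E[WD_t]=1/T$ and $\Lambda(W)=1$. The standard deviation of $\E_n[WY]$ is $O(B\{n(1-p)^T\}^{-1/2})=o(\eps)$. So $\risk/\eps\to1$.

Suppose that $c<\log\frac1{1-p}$. For $\gamma\in(0,p)$, let $\delta_1=\eps(1+\gamma T)$, and let $\delta_t=\eps$ for $t>1$. Let $\sigma_1=-\eps$, and for $t>1$ let
\[
\sigma_t=-\eps+\eps(1-z_1)\min\Big\{1,\Big(\gamma T-\sum_{1<j<t}z_j\Big)^+\Big\}.
\]
Then \eqref{eq:flat} holds with $k=\eps\gamma T$ on $\cG=\{z:\sum_{t>1}z_t\ge\gamma T\}$. By Chernoff's bound, $\Pr\{Z\notin\cG\}\le\exp\{-T\,\mathrm{kl}(\gamma,p)+o(T)\}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. As $\gamma\to0$, $\mathrm{kl}(\gamma,p)\to\log\frac1{1-p}$. So we can fix $\gamma$ with $\mathrm{kl}(\gamma,p)>c$. Then \eqref{eq:low} gives $\liminf\risk/\eps\ge1+\gamma$. \qed

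\subsection{Proof of Proposition~\ref{prop:flip}}

Let $\nu=prT/2$ and $k=\lceil m\nu+\nu/4\rceil$. Draw independent fair bits $\xi_t\in\{0,1\}$. In the first DGP, let
\[
Y(d)=2\eps\Big\{\sum_t\big(m\,\I\{t\le T/2\}+\xi_t\big)d_t-k\Big\}.
\]
All effects are nonnegative and within $\eps$ of their period means, and $\bar\beta=\eps(m+1)=1$.

Let $N_1$ and $N_2$ count the doses in the two halves of the trial. In each period the unit has a desired value of $\xi_t$. It is $1$ if $t>T/2$ and $mN_1+\sum_{T/2<j<t}D_j<k$, and it is $0$ otherwise. An encouraged unit accepts with probability $2r$ if $\xi_t$ has the desired value, and declines otherwise. The take-up rate is then $r$ at every history, so $N_1$ and $N_2$ are binomial with mean $\nu$.

The observed outcome is $2\eps[mN_1+\min\{N_2,(k-mN_1)^+\}-k]$. It is zero whenever $mN_1\le k\le mN_1+N_2$. These inequalities hold if $|N_1-\nu|\le\nu/(4m)$ and $N_2\ge\nu/2$. By Chernoff's bounds,
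\[
\Pr\{Y\ne0\}\le2e^{-\nu/(48m^2)}+e^{-\nu/8}\le3e^{-prT/(96m^2)} .
\]
The second DGP has the same compliance rule and the outcomes $-Y(d)$. The two samples coincide unless some observed outcome is nonzero. \qed

\subsection{Proof of Theorem~\ref{thm:design}}

Write $x=\eps T\sqrt n/B$.

\subsubsection{Upper Bound}

Use the stated design and fix $t$. Suppose first that $x^{1/3}\ge\sqrt T$, so that $\psi=\sqrt T$. Let $W$ equal $4T/r$ in the arm that encourages only in period $t$, equal $-4/r$ in the arm that never encourages, and equal zero otherwise. Then
\[
\E[WY]=\frac{\E[Y(D(e_t))]-\E[Y(\0)]}r=\tau_{e_t},
\]
which is the identity of \citet{ss}. Since $\E W^2\le8T/r^2$, the estimator $\E_n[WY]$ meets the bound.

Otherwise, $x\le\psi^3$. Let $A=\lceil T/\psi^2\rceil\le\min\{T,2T/\psi^2\}$. Let $E$ be the event that the unit is in the third arm and $t\le J<t+A$. It has probability $A/(4T)$. Take
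\[
W=\frac{8T}{rA}\,\I\{E\}\,(2Z_t-1)\in\cW .
\]
By Assumption~\ref{a:stable}, $\E[WD_t]=1$, and $\E[WD_j]=0$ for $j\ne t$. Only the periods $t,\dots,t+A-1$ contribute to $\Lambda(W)$, and each contributes at most one. Also, $\E W^2=16T/(r^2A)$. By \eqref{eq:close} and \eqref{eq:bias}, the error of $\E_n[WY]$ is at most
\[
2\eps A+\frac{4B}r\sqrt{\frac T{An}}\le\frac{4Bx}{\psi^2\sqrt n}+\frac{4B\psi}{r\sqrt n}\le\frac{8B\psi}{r\sqrt n}.
\]

\subsubsection{Lower Bound}

Fix any design. Let all states other than the label be constant, and let $r_t\equiv r$. This fixes the law of $O$. Put
\[
\alpha=\kappa=(1-r)/3,\qquad\lambda=\alpha/4,\qquad\theta=\lambda B\psi/\sqrt n .
\]
Since $x\le\sqrt n/2$, we have $\psi\le\sqrt n$. Hence $\theta+\eps T\le B$.

For a period $t$, apply Lemma~\ref{lem:real} with $\delta=\theta e_t$ and $f_0=g_j=0$. Take $\sigma_j=0$ for $j\le t$, and
\[
\sigma_j=-D_t\min\Big\{\alpha\eps,\Big(\theta-\alpha\eps\sum_{t<i<j}D_i\Big)^+\Big\}\qquad\text{for }j>t .
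\]
Apply it again with all signs reversed. The two DGPs have $\tau_{e_t}=\pm\theta$ and regression functions $\pm f_t$, where
\[
f_t=D_t\Big(\theta-\alpha\eps\sum_{j>t}D_j\Big)^+ .
\]
The function $f_t$ is nonzero only if a dose is taken in period $t$ and fewer than $\theta/(\alpha\eps)$ doses follow it. On any path, at most $\min\{T,1+\theta/(\alpha\eps)\}$ periods have this property. So there is a period $t$ with
\[
\frac{n\E f_t^2}{B^2}\le\lambda^2\psi^2\min\Big\{1,\ \frac1T+\frac{\psi}{4x}\Big\}\le2\lambda^2<\frac15 .
\]
The second inequality is immediate if $\psi=1$. If $\psi>1$, it follows from $\psi^2\le T$ and $\psi^3\le x$. Lemma~\ref{lem:two} now gives an error of at least $\theta/2=(1-r)B\psi/(24\sqrt n)$ for this period. \qed

\end{document}
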